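\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}

\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Var}{\mathop{\mathrm{Var}}\nolimits}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\def\hat{\widehat}
\newcommand{\FS}{\hat{F}_n^{\rm S}}
\newcommand{\FM}{\hat{F}_n^{\rm M}}
\newcommand{\FL}{\hat{F}_n^{\rm L}}
\newcommand{\FA}{\hat{F}_n^{\rm A}}
\newcommand{\Fq}[1]{\hat{F}_n^{(#1)}}

\begin{document}

\title{The Price of Imperfect Ranking:\\ Exact Minimax Theory for Ranked Set Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
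\maketitle

\begin{abstract}
Consider $n$ independent observations from ranked sets of size $k$, where the units are ordered by an arbitrary score rather than by the variable of interest. Estimators of the distribution function $F$ which rely on perfect ranking are then biased, while the stratified estimator is unbiased but may be inefficient. We determine the optimal compromise.

Suppose that the score misplaces each unit by at most $\tau_n \to 0$ on the quantile scale. For every balanced or unbalanced design using all ranks, the asymptotic minimax risk is a staircase with exactly $k$ levels. Its steps are located at $\tau_n \asymp n^{-1/4}, n^{-1/6}, \ldots, n^{-1/(2k)}$. The lowest level is the efficiency bound for perfect ranking, the highest belongs to the stratified estimator, and the others are attained by new estimators. On each step we obtain the exact constant for minimax confidence limits, which is governed by a Chebyshev polynomial.

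Under a moment condition that holds in Dell--Clutter models at all noise levels, one data-driven estimator attains all levels but the lowest, is asymptotically never worse than the stratified estimator, and yields uniformly valid asymptotic confidence bands. Adaptation to the lowest level is impossible. If only $J<k$ ranks are used, the minimax rate is $n^{-1/2} + \tau_n^{J+1}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In ranked set sampling (McIntyre 1952) and judgement post-stratification (MacEachern et al.\ 2004), a cheap ordering of a few units supplements an expensive measurement on one of them. Suppose, say, that we are interested in the distribution of timber volume in a forest. We may order $k$ trees by their diameters and fell only the one with a prescribed rank. The ordering by diameter will be close to the ordering by volume, but the two will not always agree. One can treat the ranks as correct and risk a bias, or make no use of their accuracy and lose efficiency. The question is whether there is anything better in between.

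In general, each unit carries a value $X$ and a score $Y$ with continuous distribution functions $F$ and $G$. We write
\[
	U := F(X), \qquad V := G(Y), \qquad \Delta := V - U .
\]
The ranking mechanism is described by the copula $C$, i.e.\ the distribution of $(U,V)$, and perfect ranking means $\Delta = 0$. We observe independent pairs $(X_1,R_1),\ldots,(X_n,R_n)$, where $X_i$ is the value of the unit whose score has rank $R_i$ among $k \ge 2$ independent units. The scores themselves are not observed. Let
\[
	\beta_r(v) := k \binom{k-1}{r-1} v^{r-1}(1-v)^{k-r}
	\quad\text{and}\quad
	B_r(u) := \int_0^u \beta_r(v)\,dv .
\]
Given $R_i = r$, the variable $X_i$ has distribution function $H_r \circ F$ with
\[
	H_r(u) := \Ex\bigl( \beta_r(V) 1_{[U \le u]} \bigr) .
\]
In case of perfect ranking, $H_r = B_r$. We always condition on the ranks. Let $N_{nr}$ be the number of observations with rank $r$, let $\pi_{nr} := N_{nr}/n$, and let $\hat F_{nr}$ be their empirical distribution function.

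Two extreme cases are well understood. Since $\sum_r \beta_r \equiv k$, the stratified estimator $\FS := k^{-1}\sum_r \hat F_{nr}$ of Stokes and Sager (1988) is unbiased for every $C$, see Dell and Clutter (1972) and Presnell and Bohn (1999). If the ranking is perfect, one can do better. Huang (1997) proved that the nonparametric maximum likelihood estimator of Kvam and Samaniego (1994) is then efficient in balanced designs.

Our starting point is the work of D\"umbgen and Zamanzade (2020). For perfect ranking and general designs they compare $\FS$ with a pointwise likelihood estimator $\FL$ and with the moment estimator $\FM$ of Chen (2001). They show that $\FL$ is the best of the three and that $\FS$ can be arbitrarily inefficient. Their simulations indicate that $\FL$ is also the most sensitive to ranking errors. They suggest $\FM$ as a compromise and leave a theory of this trade-off as an open problem. Other work on imperfect ranking includes tests for perfect ranking (Frey et al.\ 2007), fitted models for ranking errors (Ozturk 2008), and constraints which hold for all rankings (Frey and Ozturk 2011). We are not aware of any minimax result between the two extremes.

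The present paper solves this problem for fixed $k$. Suppose that $|\Delta| \le \tau_n \to 0$. There are Gaussian processes $W_1,\ldots,W_k$ with strictly increasing variances such that the rescaled error of a minimax estimator of $F$ behaves like
\[
	\begin{cases}
		W_1 \circ F & \text{if } \tau_n \ll n^{-1/4}, \\
		W_q \circ F & \text{if } n^{-1/(2q)} \ll \tau_n \ll n^{-1/(2q+2)}, \ 1 < q < k, \\
		W_k \circ F & \text{if } n^{-1/(2k)} \ll \tau_n .
	\end{cases}
\]
The reason is that ranking errors affect the data only through $k-1$ functions, of sizes $\tau_n^2, \tau_n^3,\ldots,\tau_n^k$, and each of them can be estimated at rate $n^{-1/2}$. Those which are negligible at this rate provide control variates for $\FS$. The others act as unrestricted nuisance parameters.

Several of our tools have precedents in other fields. Expansions in a small measurement error are used by Chesher (1991), and Evdokimov and Zeleneev (2023) correct moment equations to order $q$ under the condition $\tau_n = o(n^{-1/(2q+2)})$. Their nuisance parameter is finite-dimensional, whereas ours is an arbitrary copula, and our main concern is with matching lower bounds. The duality between bias-aware intervals and hardest pairs of alternatives is due to Donoho (1994), see also Armstrong and Koles\'ar (2021). The pairing of polynomial approximation with moment matching is familiar from Lepski et al.\ (1999) and Cai and Low (2011).

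Section~\ref{sec:estimators} introduces the estimators. Section~\ref{sec:asymptotics} contains the minimax theorem, the heights of the steps and the exact constants on the steps. It also shows that in unbalanced designs $\FM$ loses $\sqrt n$-consistency as soon as the first step is passed. Section~\ref{sec:adaptation} treats unknown ranking accuracy, confidence bands and designs which omit some ranks. All proofs are given in the appendix.

\section{Construction of the estimators}
\label{sec:estimators}

Except in Section~\ref{subsec:unused}, we assume that $\pi_{nr} \to \pi_r > 0$ for $1 \le r \le k$. Integrals without limits are over $[0,1]$, and $\|\Delta\|_p$ is the $L^p$-norm of $\Delta$ under $C$.

\paragraph{Displacement functions.}
The functions $\beta_1,\ldots,\beta_k$ form a basis of the polynomials of degree less than $k$. Hence there are polynomials $e_{jr}$ with
\[
	\frac{(v-u)^j}{j!} = \sum_{r=1}^k e_{jr}(u)\beta_r(v), \qquad 0 \le j < k ,
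\]
and $e_{0r} = 1/k$. Differentiation with respect to $v$ gives
\begin{equation}
\label{eq:inverse}
	\sum_{r=1}^k e_{jr}(u)\beta_r^{(i)}(u) = 1_{[i=j]}, \qquad 0 \le i,j < k .
\end{equation}
We define the displacement functions
\[
	D_j := \sum_{r=1}^k e_{jr} (H_r - B_r), \quad\text{so that}\quad
	D_0 = 0 \quad\text{and}\quad H_r = B_r + \sum_{j=1}^{k-1} D_j \beta_r^{(j)} .
\]

\begin{Lemma}
\label{lem:D}
For $0 \le j < k$ we have $\int |D_j| \le \Ex|\Delta|^{j+1}$ and $\|D_j\|_\infty \le 2\|\Delta\|_\infty^{j+1}$. If $m$ has Lipschitz constant $L$, then
\[
	\Bigl| (j+1)! \int m D_j - \Ex\bigl( m(U)\Delta^{j+1} \bigr) \Bigr| \le L\,\Ex|\Delta|^{j+2} .
\]
In particular, $2\int D_1 = \|\Delta\|_2^2$.
\end{Lemma}

With $\hat Q_n(u) := \inf\{x : \FS(x) \ge u\}$, we estimate $H_r$ and $D_j$ by
\[
	\hat H_{nr} := \hat F_{nr}\circ \hat Q_n
	\quad\text{and}\quad
	\hat D_{nj} := \sum_{r=1}^k e_{jr}(\hat H_{nr} - B_r) .
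\]

\paragraph{Limit processes.}
Let $\V_1,\ldots,\V_k$ be independent standard Brownian bridges, and put
\begin{equation}
\label{eq:Z}
	Z_j(u) := \sum_{r=1}^k e_{jr}(u)\,\pi_r^{-1/2}\,\V_r(B_r(u)), \qquad 0 \le j < k .
\end{equation}
We write $Z_{nj}$ for the same process with $\pi_{nr}$ in place of $\pi_r$. For accurate rankings, $Z_0$ describes the error of $\FS$, and $Z_j$ describes the error of $\hat D_{nj}$, $j \ge 1$. For $1 \le q \le k$ let
\[
	W_q(t) := Z_0(t) - \Ex\bigl( Z_0(t) \,\big|\, Z_j(u),\ q \le j < k,\ 0 \le u \le 1 \bigr)
\]
and $\sigma_q(t)^2 := \Var W_q(t)$. Thus $W_k = Z_0$. Conditioning does not increase the variances of increments, so $W_q$ has a continuous version.

\paragraph{The estimators.}
For tuples of functions we write $\langle m,Z\rangle := \sum_{j=1}^{k-1}\int m_j Z_j$. Let $\mathcal M_q$ be the set of all $m \in L^2[0,1]^{k-1}$ with $m_j = 0$ for $j<q$. Given $\lambda_n > 0$ and $t \in [0,1]$, let $m_{nq}(t)$ be the minimizer of
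\begin{equation}
\label{eq:ridge}
	\Var\bigl( Z_{n0}(t) + \langle m, Z_n\rangle \bigr) + \lambda_n \langle m,m\rangle
\end{equation}
over $m \in \mathcal M_q$. The estimator of order $q$ is
\[
	\Fq{q}(x) := \FS(x) + \bigl\langle m_{nq}(\FS(x)), \hat D_n \bigr\rangle .
\]
Note that $\Fq{k} = \FS$. Minimizing \eqref{eq:ridge} amounts to a linear integral equation which involves only $\lambda_n$ and the stratum sizes, so it has to be solved once per design. If a monotone estimator is wanted, one may take the running supremum and truncate it to $[0,1]$. This does not increase the error in supremum norm.

\section{Asymptotic considerations}
\label{sec:asymptotics}

From now on both $F$ and $C$ may depend on $n$.

\paragraph{Linear expansions.}
The estimator of order $q$ tolerates ranking errors whose $(q+1)$-th absolute moment is negligible at rate $n^{-1/2}$.

\begin{Theorem}[Linear expansion]
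\label{thm:expansion}
Let $1/\log n \le \lambda_n \to 0$. Suppose that $q<k$ and $\sqrt n\,\Ex|\Delta|^{q+1} = o(\lambda_n)$, or that $q=k$ and $\|\Delta\|_1 \to 0$. Then for a suitable coupling of the data with $\V_1,\ldots,\V_k$, which does not depend on $q$,
\[
	\bigl\| \sqrt n (\Fq{q} - F) - W_q\circ F \bigr\|_\infty \to_p 0 .
\]
\end{Theorem}

\paragraph{The minimax risk.}
For $1 \le p \le \infty$ let $\CC_p(\tau)$ be the set of all copulas with $\|\Delta\|_p \le \tau$. Given $p$, we say that a sequence $\tau_n \to 0$ is \emph{on level} $q \in \{1,\ldots,k\}$ if
\[
	\sqrt n\,\tau_n^{\min(q,p)} \to \infty
	\quad\text{and}\quad
	\sqrt n\,\tau_n^{\min(q+1,p)} \to 0 .
\]
The first condition is dropped for $q=1$ and the second for $q=k$.

Let $\psi : [0,\infty)\to[0,\infty)$ be any bounded, continuous and nondecreasing loss function. For pointwise statements we fix $x_0 \in \R$ and $t \in (0,1)$, and $\FF_n$ denotes the set of continuous $F$ with $|F(x_0)-t| \le n^{-1/3}$. Here is our main result.

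\begin{Theorem}[Minimax risk]
\label{thm:minimax}
Let $1 \le p \le \infty$, and let $(\tau_n)$ be on level $q$. Then
\begin{align*}
	\inf_{T_n}\ \sup_{F,\ C \in \CC_p(\tau_n)} \Ex\,\psi\bigl(\sqrt n \|T_n - F\|_\infty\bigr)
	\ &\to\ \Ex\,\psi\bigl(\|W_q\|_\infty\bigr), \\
	\inf_{T_n}\ \sup_{F \in \FF_n,\ C \in \CC_p(\tau_n)} \Ex\,\psi\bigl(\sqrt n |T_n(x_0) - F(x_0)|\bigr)
	\ &\to\ \Ex\,\psi\bigl(|W_q(t)|\bigr),
\end{align*}
where the infima are over all estimators. Both limits are attained by $\Fq{q}$, where for $q<k$ one may take $\lambda_n = \max\bigl\{1/\log n,\ (\sqrt n\,\tau_n^{\min(q+1,p)})^{1/2}\bigr\}$.
\end{Theorem}

For $p \ge k$ this is the staircase described in the introduction. In general, a level $1<q<k$ occurs if, and only if, $q<p$. Since Spearman's rank correlation of $X$ and $Y$ equals $1 - 6\|\Delta\|_2^2$, a lower bound on this correlation corresponds to $p=2$ and leaves only the levels $1$ and $k$. Thus the intermediate levels require some control of rare but gross ranking errors.

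\paragraph{Heights of the steps.}
The next theorem shows that no two levels ever coincide. Let $P_0,P_1,\ldots$ be the orthonormal Legendre polynomials on $[0,1]$, and put $\bar P_\ell(t) := \int_0^t P_\ell$.

\begin{Theorem}[Relative efficiencies]
\label{thm:heights}
Let $1 \le q<k$ and $0<t<1$.

\noindent
{\bf (a)} For every design $\pi$ with positive components, $0 < \sigma_q(t) < \sigma_{q+1}(t)$.

\noindent
{\bf (b)} The supremum of $\sigma_{q+1}(t)/\sigma_q(t)$ over these designs is infinite.

\noindent
{\bf (c)} If $\pi_1=\cdots=\pi_k = 1/k$, then
\[
	\mathrm{Cov}\bigl(W_q(s),W_q(t)\bigr) = \sum_{\ell=1}^\infty \Bigl(1 - \frac{1}{\Lambda_{q\ell}}\Bigr)\bar P_\ell(s)\bar P_\ell(t),
	\qquad
	\Lambda_{q\ell} := \sum_{j=0}^{\min(q,\ell)} \frac{\binom{\ell}{j}\binom{\ell+j}{j}}{\binom{k-1}{j}} .
\]
\end{Theorem}

For $q=1$, part (c) is an explicit form of the efficiency bound which Huang (1997) described by a Fredholm equation.

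\paragraph{Numerical examples.}
Let $k=3$ and $t=1/2$. In the balanced design, $\sigma_1^2$, $\sigma_2^2$ and $\sigma_3^2$ are approximately $0.1513$, $0.1555$ and $0.1563$, so complete robustness is cheap. The asymptotic variance of $\FL$ under perfect ranking is $7/45 \approx 0.1556$, which is slightly larger than that of the more robust $\Fq{2}$. For $\pi = (0.45,0.10,0.45)$ the picture is different. Here $\sigma_3^2 \approx 0.332$, while conditioning on the single variable $Z_2(1/2)$ shows that $\sigma_2^2 \le 0.181$.

\paragraph{Exact constants on the steps.}
Now let $p=\infty$. Between two levels, bias and standard deviation are of the same order. We measure accuracy by equal-tailed confidence limits, as in Huber (1968). Fix $\alpha \in (0,1/2)$, and let $z$ be the standard Gaussian $(1-\alpha)$-quantile. Let $L_n(\tau)$ be the infimum of all $L \ge 0$ such that some estimator $T$ satisfies
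\[
	\Pr\bigl(T > F(x_0) + L\bigr) \le \alpha
	\quad\text{and}\quad
	\Pr\bigl(T < F(x_0) - L\bigr) \le \alpha
\]
for all $F \in \FF_n$ and $C \in \CC_\infty(\tau)$.

\begin{Theorem}[Transitions]
\label{thm:transition}
On level $q$, $\sqrt n L_n(\tau_n) \to z\sigma_q(t)$. If instead $1 \le q<k$ and $\sqrt n\,\tau_n^{q+1} \to c \in (0,\infty)$, then $\sqrt n L_n(\tau_n)$ converges to
\[
	\Omega_q(c) := \inf_{m \in \mathcal M_q}
	\Bigl\{ z \sqrt{\Var\bigl(Z_0(t) + \langle m,Z\rangle\bigr)} + \frac{c}{2^q (q+1)!}\int |m_q| \Bigr\} .
\]
The function $\Omega_q$ is concave and nondecreasing with $\Omega_q(0+) = z\sigma_q(t)$, and it equals $z\sigma_{q+1}(t)$ for all sufficiently large $c$.
\end{Theorem}

Every sequence $\tau_n \to 0$ has a subsequence covered by this theorem. Lemma~\ref{lem:D} alone would give the bias term without the factor $2^{-q}$. To gain this factor, the optimal estimator uses the lower displacement functions to replace $\Delta^{q+1}$ with a Chebyshev polynomial in $\Delta$.

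\paragraph{Implications for the moment and likelihood estimators.}
For ${\rm Z} = {\rm M},{\rm L}$, the value $\hat F_n^{\rm Z}(x)$ is the unique solution $\theta$ of $\sum_r \pi_{nr} w_r(\theta)(\hat F_{nr}(x) - B_r(\theta)) = 0$, where $w_r = 1$ and $w_r = \beta_r/(B_r(1-B_r))$, respectively. Let $F(x_0)=t$ and $|\Delta| \le \tau_n \to 0$. By Lemma~\ref{lem:D},
\[
	\hat F_{nr}(x_0) - B_r(t) = D_1(t)\beta_r'(t) + O_p(\tau_n^3 + n^{-1/2}) ,
\]
and the implicit function theorem yields
\[
	\hat F_n^{\rm Z}(x_0) - t = \bigl(b^{\rm Z}(t) + o(1)\bigr) D_1(t) + O_p(\tau_n^3 + n^{-1/2}),
	\qquad
	b^{\rm Z} := \frac{\sum_r \pi_r w_r\beta_r'}{\sum_r \pi_r w_r \beta_r} .
\]
If $\Delta$ is uniform on $[-\tau_n,\tau_n]$, given any value of $U$ near $t$, then $D_1(t) = \tau_n^2/6$. Hence $\hat F_n^{\rm Z}(x_0)$ is not $\sqrt n$-consistent for $\tau_n \gg n^{-1/4}$, unless $b^{\rm Z}(t)=0$. In an unbalanced design, $b^{\rm M}$ is the logarithmic derivative of a nonconstant polynomial and has only finitely many zeros. So the advantage of $\FM$ over $\FL$ in such designs can only concern the constant in front of the bias. By contrast, $\Fq{2}$ remains $\sqrt n$-consistent as long as $\tau_n \ll n^{-1/6}$.

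\section{Unknown ranking accuracy and unused ranks}
\label{sec:adaptation}

\subsection{Adaptive estimation and confidence bands}

In practice $\tau_n$ is unknown, but Lemma~\ref{lem:D} suggests estimating $\|\Delta\|_2$ by $\hat\tau_n := (2\int \hat D_{n1})_+^{1/2}$. This controls the higher moments within the class
\[
	\Sc(K) := \bigl\{ C : \|\Delta\|_k \le K\|\Delta\|_2 \bigr\}, \qquad K \ge 2 .
\]
The condition concerns only the shape of the ranking errors, and it admits both perfect and purely random rankings. Its role is similar to that of self-similarity in Gin\'e and Nickl (2010).

Let $\lambda_n = 1/\log n$ and $\chi(y) := \min\{1,(2-y)_+\}$. We define
\[
	\FA := \FS + \sum_{q=2}^{k-1} \hat\omega_{nq}\bigl(\Fq{q} - \Fq{q+1}\bigr),
	\qquad
	\hat\omega_{nq} := \chi\bigl(\sqrt n (\log n)^2\, \hat\tau_n^{\,q+1}\bigr) .
\]
For $k=2$ this is just $\FS$. To calibrate a confidence band, let $Z_n^*$ be defined as in \eqref{eq:Z} with $\pi_{nr}$, $\hat H_{nr}$ and new independent bridges $\V_r^*$ in place of $\pi_r$, $B_r$ and $\V_r$. Let $\hat\kappa_n$ be the $(1-\alpha)$-quantile, given the data, of the supremum norm of
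\[
	W_n^*(t) := Z_{n0}^*(t) + \sum_{q=2}^{k-1}\hat\omega_{nq}\bigl\langle m_{nq}(t) - m_{n,q+1}(t), Z_n^*\bigr\rangle .
\]

\begin{Theorem}[Adaptation]
\label{thm:adaptation}
{\bf (a)} Uniformly in $F$ and $C \in \Sc(K)$,
\begin{align*}
	\Ex\,\psi\bigl(\sqrt n\|\FA - F\|_\infty\bigr) &\le \Ex\,\psi\bigl(\sqrt n\|\FS - F\|_\infty\bigr) + o(1), \\
	\Pr\bigl(\sqrt n\|\FA - F\|_\infty \le \hat\kappa_n\bigr) &= 1-\alpha + o(1) .
\end{align*}

\noindent
{\bf (b)} Let $2 \le q<k$ and $1/(2q+2) < \gamma < 1/(2q)$, or let $q=k$ and $0<\gamma<1/(2k)$. Over all $F$ and all $C \in \Sc(K)\cap\CC_2(n^{-\gamma})$, both the maximal risk of $\FA$ and the minimax risk converge to $\Ex\,\psi(\|W_q\|_\infty)$. If $C \in \Sc(K)\cap\CC_2(n^{-\gamma})$ with any $\gamma > 1/6$, then $\sqrt n(\FA - F) = W_2\circ F + o_p(1)$ uniformly on $\R$.

\noindent
{\bf (c)} Let $T_n$ be efficient under perfect ranking, in the sense that $\sqrt n(T_n - F_n(x_0))$ converges in distribution to $\mathcal N(0,\sigma_1(t)^2)$ whenever $F = F_n \in \FF_n$ and $\Delta=0$. If $n^{1/4}\tau_n \to \infty$, then for every $A>0$,
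\[
	\sup_{F \in \FF_n,\ C \in \Sc(2)\cap\CC_\infty(\tau_n)} \Pr\bigl(\sqrt n|T_n - F(x_0)| > A\bigr) \to 1 .
\]
\end{Theorem}

Thus the whole gain from $W_k$ to $W_2$ is available without knowing how good the ranking is, and by Theorem~\ref{thm:heights} this gain can be arbitrarily large if $k \ge 3$. The remaining gain from $W_2$ to $W_1$ can only be had by giving up uniform $\sqrt n$-consistency.

The standard model for imperfect rankings, due to Dell and Clutter (1972), is covered at all noise levels simultaneously.

\begin{Proposition}
\label{prop:DC}
Let $Y = X + s\zeta$, where $X$ has a bounded density, and $\zeta$ is nondegenerate and independent of $X$ with $\Ex|\zeta|^k<\infty$. There are constants $c_1,c_2>0$ such that
\[
	c_1\min(s,1) \le \|\Delta\|_1 \le \|\Delta\|_k \le c_2\min(s,1)
	\quad\text{for all } s \ge 0 .
\]
In particular, all these copulas belong to one class $\Sc(K)$.
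\end{Proposition}

\subsection{Designs with unused ranks}
\label{subsec:unused}

Median, extreme and percentile ranked set sampling use only one or two ranks, so $\FS$ is not available. Then ranking errors affect the rate of convergence, and each rank that is used gains exactly one power of $\tau_n$.

\begin{Theorem}[Unused ranks]
\label{thm:unused}
Let $\RR$ be a set of $J$ ranks, $1 \le J<k$. Suppose that $\pi_{nr}\to\pi_r>0$ for $r \in \RR$, and $N_{nr}=0$ otherwise. In the definition of $L_n$, replace $\FF_n$ with $\{F : F(x_0)\in\Theta\}$ for a nondegenerate compact interval $\Theta\subset(0,1)$. Then for any $\tau_n\to0$,
\[
	L_n(\tau_n) \asymp n^{-1/2} + \tau_n^{J+1} .
\]
\end{Theorem}

\section*{Conclusions and future research}

The trade-off between efficiency and robustness in ranked set sampling has $k$ regimes, and $\Fq{q}$ is optimal in the $q$-th of them. The stratified estimator is minimax only when the ranking errors may be of order $n^{-1/(2k)}$ or larger, or when gross errors cannot be excluded. If the accuracy of the ranking has to be learned from the data, the appropriate benchmark is $W_2$ rather than the classical bound $W_1$.

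All our results are asymptotic with fixed $k$. The logarithmic tuning constants were chosen for the proofs, and good choices for moderate samples remain to be found. It would also be interesting to treat judgement rankings which are not induced by scores of the single units.

\section*{Appendix}

We begin with three known facts. Part (a) follows from Koml\'os et al.\ (1975). Part (b) is a special case of Theorem~3.11.5 of van der Vaart and Wellner (1996). For part (c) see Anderson (1955), Tsirelson (1975) and Bogachev (1998).

\begin{Proposition}
\label{prop:known}
{\bf (a)} The empirical process of $N$ independent uniform variables can be coupled with a Brownian bridge so that their uniform distance is $O_p(N^{-1/2}\log N)$.

\noindent
{\bf (b)} Let distributions $P_{na}$ be indexed by the elements $a$ of an inner product space. Suppose that under $P_{n0}$,
\begin{equation}
\label{eq:LAN}
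	\log\frac{dP_{na}}{dP_{n0}} = \xi_n(a) - \frac{\|a\|^2}{2} + o_p(1),
\end{equation}
where the $\xi_n(a)$ converge jointly to centered Gaussian variables whose covariances are the inner products. Suppose that $\theta_n(a)\in\R^d$ and $\sqrt n(\theta_n(a)-\theta_n(0)) \to \dot\theta(a)$ with $\dot\theta$ continuous and linear. Then for any estimators $T_n$,
\[
	\sup_{A \text{ finite}}\ \liminf_{n\to\infty}\ \max_{a\in A}\ \Ex_{na}\psi\bigl(\sqrt n\|T_n-\theta_n(a)\|_\infty\bigr) \ge \Ex\,\psi(\|W\|_\infty),
\]
where $W$ is centered Gaussian with $\Var(y^\top W) = \sup_{\|a\|\le1}(y^\top\dot\theta(a))^2$.

\noindent
{\bf (c)} If $W,W'$ are independent centered Gaussian elements of $C[0,1]$, then $\|W+W'\|_\infty$ is stochastically at least as large as $\|W\|_\infty$. If $W \ne 0$, the distribution function of $\|W\|_\infty$ is continuous, and strictly increasing on $[0,\infty)$.
\end{Proposition}

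Next we describe the local parameter space. For a tuple $a=(a_0,\ldots,a_{k-1})$ of functions on $[0,1]$ put $d_r := \sum_j a_j\beta_r^{(j)}$. By \eqref{eq:inverse}, $a_j = \sum_r e_{jr}d_r$. Let $\HH$ be the Hilbert space of all $a$ such that each $d_r$ is absolutely continuous with $d_r(0)=d_r(1)=0$, and
\[
	\|a\|^2 := \sum_{r=1}^k \pi_r\int \frac{(d_r')^2}{\beta_r} < \infty .
\]
Its inner product is denoted by $(a,b)_\HH$. Let $\HH_q := \{a \in \HH : a_j=0 \text{ for } j\ge q\}$. A superscript $0$ indicates that all components are smooth with compact support in $(0,1)$. Finally, let $\PP_q\subset\R^k$ be the space of polynomials in $r\in\{1,\ldots,k\}$ of degree at most $q$.

\begin{Lemma}
\label{lem:H}
{\bf (a)} There is a linear isometry $\xi$ from $\HH$ onto the closed linear span of the variables $\V_r(u)$ such that $\Ex(\xi(a)Z_j(u)) = a_j(u)$. The variable $W_q(t)$ is the orthogonal projection of $Z_0(t)$ onto $\xi(\HH_q)$, and for finite sums,
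\begin{equation}
\label{eq:variational}
	\Var\Bigl(\sum_i y_i W_q(t_i)\Bigr) = \max_{a\in\HH_q,\ \|a\|\le1}\Bigl(\sum_i y_i a_0(t_i)\Bigr)^2 .
\end{equation}

\noindent
{\bf (b)} Every $a\in\HH$ is a limit of elements $b\in\HH^0$ with $\|b_j\|_\infty\le\|a_j\|_\infty$ for all $j$.

\noindent
{\bf (c)} For $0<u<1$ and $0 \le q<k$, the vectors $(\beta_r^{(j)}(u)/\beta_r(u))_r$, $0\le j\le q$, form a basis of $\PP_q$. For any set $\RR$ of $J$ ranks there are smooth functions $c_r$ on $(0,1)$ with
\begin{equation}
\label{eq:cr}
	\sum_{r\in\RR}c_r(u)\beta_r^{(j)}(u) = 1_{[j=0]}, \qquad 0\le j<J .
\end{equation}
\end{Lemma}

\begin{proof}[\bf Proof]
The space of the tuples $(d_r)_r$ is the Cameron--Martin space of $(\pi_r^{-1/2}\V_r\circ B_r)_r$, and this gives $\xi$. It follows that $\xi(\HH_q)$ is the orthogonal complement of the variables $Z_j(u)$, $j\ge q$. This proves (a).

For (b), let $\eta_\delta : [0,1] \to [0,1]$ vanish outside $[\delta,1-\delta]$, equal $1$ on $[2\delta,1-2\delta]$, and have Lipschitz constant $1/\delta$. Then
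\[
	\|a-\eta_\delta a\|^2 \le 2\sum_r\int\frac{(1-\eta_\delta)^2(d_r')^2 + (\eta_\delta')^2d_r^2}{\beta_r} .
\]
By the Cauchy--Schwarz inequality, $d_r(u)^2 \le B_r(u)\int_0^u (d_r')^2/\beta_r$. Since $B_r(u)/\beta_r(u)=O(u)$, we get $d_r(u)^2/\beta_r(u)=o(u)$ as $u\downarrow0$, and similarly at $1$. So the bound tends to zero as $\delta\downarrow0$. The components of $\eta_\delta a$ have square integrable derivatives and compact support in $(0,1)$. Hence their convolutions with smooth approximate identities converge in $\HH$. Neither step increases a supremum norm.

For (c), put $p_j := \beta_r^{(j)}/\beta_r$. Then $p_1 = (r-1-(k-1)u)/(u(1-u))$ and $p_{j+1} = \partial_u p_j + p_1p_j$. So $p_j$ is a polynomial in $r$ of exact degree $j$. The matrix in \eqref{eq:cr} is therefore invertible, by Vandermonde's determinant.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:D}]
Since $B_r(u) = \Ex(\beta_r(V)1_{[V\le u]})$,
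\[
	D_j(u) = \Ex\Bigl(\frac{(V-u)^j}{j!}\bigl(1_{[U\le u]} - 1_{[V\le u]}\bigr)\Bigr) .
\]
The indicators differ only if $|V-u|\le\|\Delta\|_\infty$, which gives the bound for $\|D_j\|_\infty$. For bounded measurable $m$, Fubini's theorem yields
\[
	\int mD_j = \Ex\int_U^V m(u)\frac{(V-u)^j}{j!}\,du .
\]
The other claims follow from $\int_U^V (V-u)^j\,du/j! = \Delta^{j+1}/(j+1)!$.
\end{proof}

Almost surely, $X_i\le x$ is equivalent to $F(X_i)\le F(x)$ for all $x$. So in all upper bounds we may replace $X_i$ with $F(X_i)$ and assume that $F(x)=x$ on $[0,1]$. We couple the strata with $\V_1,\ldots,\V_k$ by Proposition~\ref{prop:known}(a), so that uniformly on $[0,1]$,
\begin{equation}
\label{eq:KMT}
	\sqrt n(\hat F_{nr}-H_r) = \pi_{nr}^{-1/2}\,\V_r\circ H_r + O_p(n^{-1/2}\log n) .
\end{equation}

\begin{Lemma}
\label{lem:Dhat}
For any sequence of copulas and $1\le j<k$,
\[
	\bigl\|\sqrt n(\FS-F)-Z_{n0}\bigr\|_\infty + \int\bigl|\sqrt n(\hat D_{nj}-D_j)-Z_{nj}\bigr| = O_p(\rho_n),
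\]
where $\rho_n := n^{-1/6}+\|\Delta\|_1^{1/3}$. Moreover, $\|\hat H_{nr}-H_r\|_\infty = O_p(n^{-1/2})$.
\end{Lemma}

\begin{proof}[\bf Proof]
The function $H_r$ has the density $h_r(u) = \Ex(\beta_r(V)\,|\,U=u)\in[0,k]$, and
\[
	\|H_r-B_r\|_\infty \le \int|h_r-\beta_r| \le \Ex|\beta_r(V)-\beta_r(U)| = O(\|\Delta\|_1) .
\]
Further, $\delta_n := \sup_{0<u\le1}|\hat Q_n(u)-u| \le \|\FS-F\|_\infty = O_p(n^{-1/2})$. With \eqref{eq:KMT} this proves the last claim. Brownian bridges are H\"older continuous with exponent $1/3$, so
\[
	\sqrt n(\hat F_{nr}-H_r)(y) = \pi_{nr}^{-1/2}\,\V_r(B_r(u)) + O_p(\rho_n)
\]
uniformly in $u$ and $y\in\{u,\hat Q_n(u)\}$. The choice $y=u$ gives the claim about $\FS$. For $\hat D_{nj}$ we take $y = \hat Q_n(u)$ and add
\[
	H_r(\hat Q_n(u)) - H_r(u) = \beta_r(u)(\hat Q_n(u)-u) + O(\delta_n^2) + \int_u^{\hat Q_n(u)}(h_r-\beta_r) .
\]
The first term on the right drops out, because $\sum_r e_{jr}\beta_r=0$ for $j\ge1$. The last term has $L^1$-norm at most $2\delta_n\int|h_r-\beta_r| = O_p(n^{-1/2}\|\Delta\|_1)$.
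\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:expansion}]
The case $q=k$ follows from Lemma~\ref{lem:Dhat}, so let $q<k$. Write $m_n = m_{nq}$ and $Y_n(t) := Z_{n0}(t)+\langle m_n(t),Z_n\rangle$. Comparison with $m=0$ in \eqref{eq:ridge} shows that $\Var Y_n(t)\le\Var Z_{n0}(t)$. The normal equations read
\[
	\lambda_n\, m_n(t)_j(u) = -\mathrm{Cov}\bigl(Z_{nj}(u),Y_n(t)\bigr), \qquad j\ge q .
\]
Hence $m_n(t)_j(u) = O(1/\lambda_n)$ uniformly in $t$ and $u$.

Our assumption implies $\|\Delta\|_1 = O(n^{-1/(2k)})$, so $\rho_n = o(\lambda_n)$. By Lemma~\ref{lem:D} and $|\Delta|\le1$, it also implies $\sqrt n\int|D_j| = o(\lambda_n)$ for $j\ge q$. Thus Lemma~\ref{lem:Dhat} gives, uniformly in $x$,
\[
	\sqrt n\bigl(\Fq{q}(x)-x\bigr) = Z_{n0}(x) + (Y_n-Z_{n0})(\FS(x)) + o_p(1) .
\]
Since $\FS$ is uniformly consistent, it remains to show that $\|Y_n-W_q\|_\infty\to_p0$.

Any linear functional of $Z$ is a sum of $k$ independent terms, one for each bridge. Passing from $Z$ to $Z_n$ multiplies them by $(\pi_r/\pi_{nr})^{1/2}$. So the relative change in $L^2$ is $o(1)$, uniformly over all functionals. Comparing $m_n(t)$ in \eqref{eq:ridge} with an arbitrary fixed $m$, we obtain
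\[
	\limsup_{n\to\infty}\Var\bigl(Z_0(t)+\langle m_n(t),Z\rangle\bigr)
	\le \inf_{m\in\mathcal M_q}\Var\bigl(Z_0(t)+\langle m,Z\rangle\bigr) = \sigma_q(t)^2 .
\]
By Pythagoras' theorem, $Z_0(t)+\langle m_n(t),Z\rangle$ converges to $W_q(t)$ in $L^2$, and so does $Y_n(t)$. Finally, $m_n(t)-m_n(s)$ minimizes \eqref{eq:ridge} with $Z_{n0}(t)-Z_{n0}(s)$ in place of $Z_{n0}(t)$, whence
\[
	\Var\bigl(Y_n(t)-Y_n(s)\bigr) \le \Var\bigl(Z_{n0}(t)-Z_{n0}(s)\bigr) = O(|t-s|) .
\]
By Kolmogorov's criterion, the Gaussian processes $Y_n-W_q$ are tight in $C[0,1]$. So they converge to zero uniformly in probability.
\end{proof}

For the lower bounds we need copulas with prescribed displacement functions. Let $g$ be a symmetric probability density on $[-1,1]$, let $0<s_n\to0$ and $\eps_n\in[0,1]$. Let $\phi_1,\ldots,\phi_{k-1}$ be smooth with compact support in $(-1,1)$ and
\begin{equation}
\label{eq:phi}
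	\int_{-1}^1\frac{y^{i-1}}{(i-1)!}\,\phi_j(y)\,dy = -1_{[i=j]}, \qquad 1\le i\le j .
\end{equation}

\begin{Lemma}
\label{lem:submodel}
Consider those $a\in\HH^0$ such that for large $n$, all $u \in [0,1]$ and all $y \in [-1,1]$,
\begin{equation}
\label{eq:positive}
	\eps_n g(y) + \sum_{j=1}^{k-1}\frac{s_n a_j'(u)\phi_j'(y) - a_j(u)\phi_j''(y)}{\sqrt n\,s_n^{j+1}} \ge 0 .
\end{equation}
Let $F_{na}(x) := x+a_0(x)/\sqrt n$ on $[0,1]$. For large $n$ there are copulas $C_{na}$ with $|\Delta|\le s_n$ and $\Pr(\Delta\ne0)\le\eps_n$ such that the distributions $P_{na}$ of the data under $(F_{na},C_{na})$ satisfy \eqref{eq:LAN}.
\end{Lemma}

\begin{proof}[\bf Proof]
Let $U$ be uniform, and let $\zeta$ be independent of $U$ with density $g$. With probability $1-\eps_n$ put $V=U$. Otherwise let $V$ be $U+s_n\zeta$, reflected into $[0,1]$ at the endpoints. The transition density
\[
	s_n^{-1}\Bigl(g\Bigl(\frac{v-u}{s_n}\Bigr)+g\Bigl(\frac{v+u}{s_n}\Bigr)+g\Bigl(\frac{2-v-u}{s_n}\Bigr)\Bigr)
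\]
is symmetric in $(u,v)$, so $V$ is uniform. This defines $C_{n0}$. Now put
\[
	\Gamma(u,v) := \sum_{j=1}^{k-1}\frac{a_j(u)}{\sqrt n\,s_n^j}\,\phi_j\Bigl(\frac{v-u}{s_n}\Bigr),
	\qquad
	C_{na}(du,dv) := C_{n0}(du,dv)+\partial_u\partial_v\Gamma(u,v)\,du\,dv .
\]
For large $n$, the function $\Gamma$ has compact support in $(0,1)^2\cap\{|v-u|<s_n\}$. So the perturbation changes neither the marginals nor the total mass off the diagonal, and $|\Delta| \le s_n$. Condition \eqref{eq:positive} ensures that $C_{na}\ge0$. Partial integration, Taylor's formula and \eqref{eq:phi} show that $H_r(u)$ changes by
\[
	-\int\beta_r'(v)\Gamma(u,v)\,dv = n^{-1/2}\sum_{j=1}^{k-1}a_j(u)\bigl(\beta_r^{(j)}(u)+R_{nrj}(u)\bigr),
\]
where $R_{nrj}$ is a polynomial of degree less than $k$ with coefficients $O(s_n)$.

Let $f_{nra}$ be the density of $H_r\circ F_{na}$ under $C_{na}$, and let $I\subset(0,1)$ be a compact interval containing the support of $a$. Outside $I$ we have $f_{nra}=f_{nr0}$. On $I$, for large $n$,
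\[
	f_{nr0}(u) = (1-\eps_n)\beta_r(u)+\eps_n\Ex\beta_r(u+s_n\zeta)
\]
is a polynomial whose coefficients converge to those of $\beta_r$. Consequently,
\begin{equation}
\label{eq:score}
	\sqrt n\,(f_{nra}/f_{nr0}-1) \to d_r'/\beta_r \quad\text{uniformly} .
\end{equation}
A Taylor expansion of the logarithm and the central limit theorem give \eqref{eq:LAN}, with $\xi_n(a)$ the centered version of $n^{-1/2}\sum_i (d_{R_i}'/\beta_{R_i})(X_i)$.
\end{proof}

In pointwise lower bounds we assume, after a shift, that $x_0=t$. Then $F_{na}\in\FF_n$ for large $n$.

\begin{proof}[\bf Proof of Theorem~\ref{thm:minimax}]
On $\CC_p(\tau_n)$ we have $\Ex|\Delta|^{q+1}\le\tau_n^{\min(q+1,p)}$. So Theorem~\ref{thm:expansion} applies to every sequence of parameters, and this gives the upper bounds.

For the lower bounds we use Lemma~\ref{lem:submodel} with $g=1/2$ and $a\in\HH_q^0$. If $q=1$, the sum in \eqref{eq:positive} vanishes and we take $\eps_n=0$. If $q\ge2$, condition \eqref{eq:positive} holds as soon as $\sqrt n\,\eps_ns_n^q\to\infty$. In case of $q\le p$ we take $\eps_n=1$ and $s_n=\tau_n$. In case of $q>p$ we know that $\sqrt n\,\tau_n^p\to\infty$. Here we take $\eps_n=(\tau_n/s_n)^p$, where $s_n\ge\tau_n$ tends to zero so slowly that $\sqrt n\,\tau_n^ps_n^{q-p}\to\infty$. In all cases $C_{na}\in\CC_p(\tau_n)$.

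Now apply Proposition~\ref{prop:known}(b) to $\theta_n(a) = (F_{na}(t_i))_{i\le d}$, so that $\dot\theta(a) = (a_0(t_i))_{i\le d}$. By Lemma~\ref{lem:H}(a,b), the Gaussian vector in the bound is $(W_q(t_i))_{i\le d}$. The choice $d=1$ gives the pointwise claim. For the supremum norm, let $\{t_1,\ldots,t_d\}$ increase to a dense subset of $[0,1]$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:heights}]
(a) Positivity follows from \eqref{eq:variational}, since $\HH_1^0$ contains elements with $a_0(t)\ne0$. Suppose that $\sigma_q(t)=\sigma_{q+1}(t)$. Then $W_{q+1}(t)=W_q(t)=\xi(a)$ for some $a\in\HH_q$, so that
\[
	(a,b)_\HH = b_0(t)\quad\text{for all } b\in\HH_{q+1},
	\qquad a_0(t)=\sigma_q(t)^2>0 .
\]
With $a_{-1}:=0$ we have
\begin{equation}
\label{eq:fj}
	d_r' = \sum_{j=0}^q f_j\beta_r^{(j)}, \qquad f_j := a_j'+a_{j-1} .
\end{equation}
By Lemma~\ref{lem:H}(c), $y(u) := (d_r'(u)/\beta_r(u))_r$ lies in $\PP_q$ for almost all $u$.

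Let $w$ be any smooth $\PP_q$-valued function with compact support in $(0,t)$. By Lemma~\ref{lem:H}(c) again, $\beta_rw_r = \sum_{j\le q}b_j\beta_r^{(j)}$ for some $b\in\HH_{q+1}$ with $b_0(t)=0$. Hence
\[
	0 = \sum_r\int y_r(\pi_r\beta_rw_r)' = \int y^\top\tilde w' ,
\]
where $\tilde w(u)$ is the Euclidean projection of $(\pi_r\beta_r(u)w_r(u))_r$ onto $\PP_q$. The map $w(u)\mapsto\tilde w(u)$ is positive definite on $\PP_q$ and smooth in $u$. So $\tilde w$ is an arbitrary $\PP_q$-valued test function, and $y$ is constant on $(0,t)$. That means, $d_r=y_rB_r$ on $[0,t]$.

Since $a_{k-1}=0$, the polynomial $\sum_r y_re_{k-1,r}B_r$ vanishes identically. Expanding $(v-u)^{k-1} = (v(1-u)-u(1-v))^{k-1}$ shows that
\[
	e_{k-1,r}(u) = (1-u)^{r-1}(-u)^{k-r}/k! .
\]
Thus $e_{k-1,r}B_r$ has a zero of exact order $r-1$ at $u=1$, and these $k$ polynomials are linearly independent. It follows that $y=0$ on $(0,t)$ and $a_0(t)=0$, a contradiction.

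(b) Let $\pi_r\to1/q$ for $r\le q$ and $\pi_r\to0$ for $r>q$. Take $c_r$ from \eqref{eq:cr} with $\RR=\{1,\ldots,q\}$. For $a\in\HH_q$ we have $a_0(t)=\sum_{r\le q}c_r(t)d_r(t)$ and $|d_r(t)|\le\|a\|/\sqrt{\pi_r}$. So $\sigma_q(t)$ stays bounded.

On the other hand, let $h(u):=(1-u)^{q-k}$. Then $h\beta_r$ is a polynomial of degree $q-1$ for $r\le q$. Take a test function $\eta$ on $(0,1)$ with $\eta(t)=1$, and define $a\in\HH_{q+1}^0$ by $a_j := \eta\binom qj h^{(q-j)}$ for $j\le q$. By Leibniz' rule, $d_r=\eta\,(h\beta_r)^{(q)}=0$ for $r\le q$. Hence $\|a\|\to0$ while $a_0(t)=h^{(q)}(t)>0$, and $\sigma_{q+1}(t)\to\infty$.

(c) Put $\nu(u):=u(1-u)$. The binomial theorem gives
\[
	\frac1k\sum_r\frac{\beta_r(v)\beta_r(v')}{\beta_r(u)} = \Bigl(1+\frac{(v-u)(v'-u)}{\nu(u)}\Bigr)^{k-1} .
\]
We differentiate with respect to $v$ and $v'$ at $u$ and use \eqref{eq:fj}. For $a\in\HH_q$ this yields
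\[
	\|a\|^2 = \sum_{j=0}^q j!^2\binom{k-1}{j}\int\frac{f_j^2}{\nu^j} .
\]
The derivatives $P_\ell^{(j)}$, $\ell\ge j$, are Jacobi polynomials (Szeg\H{o} 1975). They form an orthogonal basis of $L^2(\nu^j\,du)$ with squared norms $(\ell+j)!/(\ell-j)!$. Their differential equation states that $g_{j\ell} := \nu^jP_\ell^{(j)}(\ell-j)!/(\ell+j)!$ satisfies $g_{j+1,\ell}'=-g_{j\ell}$ for $j<\ell$.

Put $x_{j\ell}:=\int f_jP_\ell^{(j)}$, so $x_{00}=0$ and $a_0=\sum_{\ell\ge1}x_{0\ell}\bar P_\ell$. Let $h_{j\ell}$ be the $j$-th summand of $\Lambda_{q\ell}$. Parseval's identity and partial integration give
\[
	\|a\|^2 = \sum_{\ell\ge1}\sum_{j=0}^{\min(q,\ell)}\frac{x_{j\ell}^2}{h_{j\ell}},
	\qquad
	\sum_{j=0}^{q}x_{j\ell} = \sum_{j=0}^q\int\bigl(a_{j-1}P_\ell^{(j)}-a_jP_\ell^{(j+1)}\bigr) = 0 .
\]
Since $h_{0\ell}=1$, the Cauchy--Schwarz inequality implies that
\[
	\|a\|^2 \ge \sum_{\ell\ge1}x_{0\ell}^2\,\frac{\Lambda_{q\ell}}{\Lambda_{q\ell}-1} .
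\]
Equality can be attained for any finitely supported sequence $(x_{0\ell})_\ell$. Namely, put $x_{j\ell}:=-x_{0\ell}h_{j\ell}/(\Lambda_{q\ell}-1)$ for $1\le j\le\min(q,\ell)$, and
\[
	a_j := -\sum_{\ell>j}(x_{0\ell}+\cdots+x_{j\ell})\,g_{j+1,\ell}, \qquad 0 \le j<q .
\]
Then $f_j=\sum_{\ell\ge j}x_{j\ell}g_{j\ell}$, as required. Thus the maximum in \eqref{eq:variational} equals $\sum_\ell(1-1/\Lambda_{q\ell})(\sum_iy_i\bar P_\ell(t_i))^2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:transition}]
We first note a two-point bound. Suppose that $\|a\|<z$, and that Lemma~\ref{lem:submodel} applies to $\pm a$ with copulas in $\CC_\infty(\tau_n)$. Then
\begin{equation}
\label{eq:twopoint}
	\liminf_{n\to\infty}\sqrt nL_n(\tau_n) \ge a_0(t) .
\end{equation}
Otherwise, for infinitely many $n$ there would be a test $1_{[T>t]}$ of $P_{n,-a}$ versus $P_{na}$ with both error probabilities at most $\alpha$. But by \eqref{eq:LAN}, the smallest possible sum of these probabilities tends to $2\Pr(\mathcal N(0,1)>\|a\|)>2\alpha$. The claim for level $q$ follows from \eqref{eq:twopoint}, Lemma~\ref{lem:H} and Theorem~\ref{thm:expansion}, with the submodels and the choice of $\lambda_n$ from Theorem~\ref{thm:minimax}.

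Now let $\sqrt n\,\tau_n^{q+1}\to c$, and put $\bar c := c/(2^q(q+1)!)$.

\emph{Duality.} The expression in the definition of $\Omega_q(c)$ is the maximum of
\[
	a_0(t)+\sum_{j\ge q}\int m_ja_j-\int m_qy
\]
over all $a\in\HH$ with $\|a\|\le z$ and all $y\in L^2$ with $|y|\le\bar c$. This set is convex and weakly compact. The function is affine and weakly continuous in $(a,y)$, and affine and continuous in $m$. By the minimax theorem (Sion 1958), infimum and maximum may be interchanged, so
\begin{equation}
\label{eq:dual}
	\Omega_q(c) = \max\bigl\{a_0(t) : a\in\HH_{q+1},\ \|a\|\le z,\ \|a_q\|_\infty\le\bar c\bigr\} .
\end{equation}
All elements of $\HH$ are bounded, so this equals $z\sigma_{q+1}(t)$ for large $c$. The other properties of $\Omega_q$ are immediate from its definition.

\emph{Upper bound.} It suffices to consider Lipschitz continuous $m\in\mathcal M_q$. Let $\mathsf T_{q+1}$ be the Chebyshev polynomial of degree $q+1$, and write $2^{-q}\mathsf T_{q+1}(y) = y^{q+1}+\sum_{i=0}^q\gamma_iy^i$. Put $\hat E_0:=\int m_q$, $\hat E_1:=0$ and $\hat E_i := i!\int m_q\hat D_{n,i-1}$ for $2\le i\le q$. By Lemmas~\ref{lem:D} and \ref{lem:Dhat}, and since $D_0=0$,
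\[
	\hat E_i = \Ex\bigl(m_q(U)\Delta^i\bigr)+O_p(\tau_n^{i+1}+n^{-1/2}) .
\]
The same lemmas show that
\[
	T := \FS(x_0)+\langle m,\hat D_n\rangle+\frac{1}{(q+1)!}\sum_{i=0}^q\gamma_i\tau_n^{q+1-i}\hat E_i
\]
satisfies, along any sequence in $\FF_n\times\CC_\infty(\tau_n)$,
\[
	\sqrt n\bigl(T-F(x_0)\bigr) = Z_0(t)+\langle m,Z\rangle+\bar c\,\Ex\bigl(m_q(U)\,\mathsf T_{q+1}(\Delta/\tau_n)\bigr)+o_p(1) .
\]
Since $|\mathsf T_{q+1}|\le1$ on $[-1,1]$, the bias term is at most $\bar c\int|m_q|$ in modulus. Hence $\limsup_n\sqrt nL_n(\tau_n)\le\Omega_q(c)$.

\emph{Lower bound.} By \eqref{eq:dual} and Lemma~\ref{lem:H}(b), it suffices to prove \eqref{eq:twopoint} for $a\in\HH_{q+1}^0$ with $\|a\|<z$ and $\|a_q\|_\infty\le\theta^{q+2}\bar c$, where $0<\theta<1$. The signed measure
\[
	\eta_0 := \frac{1}{2q+2}\sum_{i=0}^{2q+1}(-1)^i\delta_{\cos(i\pi/(q+1))}
\]
integrates $\mathsf T_0,\ldots,\mathsf T_q$ to zero and $\mathsf T_{q+1}$ to one, and $|\eta_0|$ is a symmetric probability measure. We shrink $\eta_0$ and $|\eta_0|$ by the map $y \mapsto \theta y$ and convolve them with a smooth symmetric density having compact support in $(\theta-1,1-\theta)$. This yields a smooth function $\eta$ and a symmetric density $g_0\ge|\eta|$ with compact support in $(-1,1)$. The moments of $\eta$ of orders $0,\ldots,q$ vanish, and the moment of order $q+1$ equals $2^{-q}\theta^{q+1}$.

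As $q\ge1$, there is a compactly supported $\phi_q$ with
\[
	\phi_q'' = -2^q(q+1)!\,\theta^{-q-1}\eta ,
\]
and two partial integrations verify \eqref{eq:phi}. Moreover, $|a_q(u)\phi_q''(y)|/c\le\theta g_0(y)$. We apply Lemma~\ref{lem:submodel} with $\eps_n=1$, $s_n=\tau_n$ and $g:=\theta g_0+(1-\theta)/2$. The summands with $j<q$ in \eqref{eq:positive} tend to zero uniformly. So for both $a$ and $-a$, the left hand side of \eqref{eq:positive} is at least $(1-\theta)/2+o(1)$, and \eqref{eq:twopoint} follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:adaptation}]
(a) It suffices to show that any sequence of copulas in $\Sc(K)$ has a subsequence along which the claims hold. Put $A_n:=\sqrt n(\log n)^2$. We may assume that $A_n\|\Delta\|_2^{q+1}\to y_q\in[0,\infty]$ for $2\le q<k$. Since $H_r$ has Lipschitz constant $k$, we may also assume that it converges uniformly to some $H_r^\infty$.

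By Lemmas~\ref{lem:D} and \ref{lem:Dhat}, $\hat\tau_n^2=\|\Delta\|_2^2+O_p(n^{-1/2})$. For $q\ge2$ we have $A_n^{2/(q+1)}=o(\sqrt n)$, and therefore $A_n\hat\tau_n^{\,q+1}\to_py_q$. If $y_q=\infty$, then $\hat\omega_{nq}=0$ with probability tending to one. If $y_q<\infty$, then $\hat\omega_{nq}\to_p\chi(y_q)$ and
\[
	\sqrt n\,\Ex|\Delta|^{q+1} \le K^{q+1}\sqrt n\|\Delta\|_2^{q+1} = O\bigl((\log n)^{-2}\bigr) = o(\lambda_n) ,
\]
so Theorem~\ref{thm:expansion} applies to both $\Fq{q}$ and $\Fq{q+1}$.

Thus $\sqrt n(\FS-F)$ and $\sqrt n(\FA-F)$ converge to centered Gaussian processes $W^{\rm S}$ and $W^{\rm A}$. If all $y_q$ are infinite, both equal $k^{-1}\sum_r\pi_r^{-1/2}\V_r\circ H_r^\infty$ by \eqref{eq:KMT}. Otherwise $W^{\rm S}=W_k$, and with $\chi(\infty) := 0$,
\begin{equation}
\label{eq:WA}
	W^{\rm A} = W_2+\sum_{q=2}^{k-1}\bigl(1-\chi(y_q)\bigr)(W_{q+1}-W_q) .
\end{equation}
By Lemma~\ref{lem:H}(a), the processes $W_2,W_3-W_2,\ldots,W_k-W_{k-1}$ lie in orthogonal subspaces and are independent. So $W^{\rm S}$ is distributed as $W^{\rm A}$ plus an independent centered Gaussian process. Proposition~\ref{prop:known}(c) gives the first claim.

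As to the band, recall that $\|\hat H_{nr}-H_r\|_\infty=O_p(n^{-1/2})$. Hence $Z_{n0}^*$ converges uniformly in probability to the copy of $W^{\rm S}$ built from the $\V_r^*$. Moreover, $Z_{nj}^*$ differs from the corresponding copy of $Z_{nj}$ by $O_p(\rho_n)$ uniformly. This is $o_p(\lambda_n)$ if some $y_q$ is finite. The proof of Theorem~\ref{thm:expansion} now shows that $W_n^*$ is uniformly within $o_p(1)$ of a copy of $W^{\rm A}$ which is independent of the data. Since $W^{\rm A}\ne0$, Proposition~\ref{prop:known}(c) implies that $\hat\kappa_n$ converges in probability to the $(1-\alpha)$-quantile of $\|W^{\rm A}\|_\infty$, and the second claim follows.

(b) Here $H_r^\infty=B_r$, so \eqref{eq:WA} holds in any case, and $y_j=0$ for $q\le j<k$. As before, $W_q$ is distributed as $W^{\rm A}$ plus an independent process, which bounds the maximal risk. If $\gamma>1/6$, all $y_j$ vanish and $W^{\rm A}=W_2$. For the lower bound we use the submodels from the proof of Theorem~\ref{thm:minimax} with $p=\infty$ and $s_n=n^{-\gamma}$. There $C_{na}-C_{n0}$ tends to zero in total variation, so $\|\Delta\|_2/s_n\to3^{-1/2}$ while $|\Delta|\le s_n$. Thus $C_{na}\in\Sc(2)\cap\CC_2(n^{-\gamma})$ for large $n$.

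(c) Write $W_1(t)=\xi(a)$ with $a\in\HH_1$. There is an element $b=(0,b_1,0,\ldots,0)\in\HH^0$ with $(a,b)_\HH\ne0$. Otherwise $(a,b)_\HH=b_0(t)$ would hold on all of $\HH_2^0$, contradicting $\sigma_1(t)<\sigma_2(t)$. We may assume that $0\le b_1\le1/2$ and $\int b_1\ge1/4$, because such functions span all test functions.

Fix $c>0$, and define $s$ by $4s^2=c/\sqrt n$. Starting from perfect ranking, for each $u$ move mass $b_1(u)\,du$ from $(u-s,u-s)$ to $(u-s,u+s)$, and the same mass from $(u+s,u+s)$ to $(u+s,u-s)$. For large $n$ this yields a copula $C_n$ with $|\Delta|\in\{0,2s\}$ and $\Pr(\Delta\ne0)\ge1/2$, so $C_n\in\Sc(2)\cap\CC_\infty(\tau_n)$. Uniformly in $u$,
\begin{align*}
	h_r(u)-\beta_r(u)
	&= b_1(u+s)\bigl(\beta_r(u+2s)-\beta_r(u)\bigr)-b_1(u-s)\bigl(\beta_r(u)-\beta_r(u-2s)\bigr) \\
	&= cn^{-1/2}\bigl((b_1\beta_r')'(u)+o(1)\bigr) .
\end{align*}
Let $P_{n0}$ refer to uniform $F$ and perfect ranking. Then \eqref{eq:score}, and hence \eqref{eq:LAN}, holds for uniform $F$ and $C_n$ with direction $cb$.

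Choose $a^{(i)}\in\HH_1^0$ converging to $a$. Along subsequences, $\sqrt n(T_n-t)$, $\xi_n(b)$ and all $\xi_n(a^{(i)})$ converge jointly under $P_{n0}$ to limits $T$, $\xi(b)$ and $\xi(a^{(i)})$. Le Cam's third lemma and our assumption give
\[
	\Ex\Bigl(T\exp\bigl(y\xi(a^{(i)})-y^2\|a^{(i)}\|^2/2\bigr)\Bigr) = y\,a_0^{(i)}(t), \qquad y\in\R .
\]
Differentiating at $y=0$ and letting $i\to\infty$, we find $\Ex(T\xi(a))=\sigma_1(t)^2=\Ex T^2=\Ex\,\xi(a)^2$. So $T=\xi(a)$. By the third lemma again, under $C_n$ the limit distribution of $\sqrt n(T_n-t)$ is $\mathcal N(c(a,b)_\HH,\sigma_1(t)^2)$. Since $c$ is arbitrary, the claim follows.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:DC}]
Since $G(y)=\Ex F(y-s\zeta)$ and $F$ is Lipschitz continuous, $|\Delta|$ is bounded by a multiple of $s(|\zeta|+\Ex|\zeta|)$. Together with $|\Delta| \le 1$ this gives the upper bound.

For the lower bound take a second independent unit, marked by primes. The two units are ranked wrongly with probability $\Pr(|X-X'|<s|\zeta-\zeta'|)/2$. Cover an interval of probability $1/2$ with disjoint half-open cells of length $h$. The Cauchy--Schwarz inequality shows that $\Pr(|X-X'|<h)$ is at least a positive multiple of $\min(h,1)$. So the probability of a wrong ranking is at least a positive multiple of $\min(s,1)$. On the other hand, a wrong ranking implies $|U-U'|\le|\Delta|+|\Delta'|$, and this has probability at most $2\Pr(|U-U'|\le2|\Delta|)\le8\|\Delta\|_1$.
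\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:unused}]
Let $\theta=F(x_0)$, and take $c_r$ from \eqref{eq:cr}. Then $\sum_{r\in\RR}c_r(u)\beta_r(v)=1+O(|v-u|^J)$, uniformly in $u\in\Theta$ and $v\in[0,1]$. Consequently,
\begin{align*}
	\sum_{r\in\RR}c_r(u)\bigl(H_r(\theta)-B_r(u)\bigr)
	&= \Ex\Bigl(\sum_{r\in\RR}c_r(u)\beta_r(V)\bigl(1_{[U\le\theta]}-1_{[V\le u]}\bigr)\Bigr) \\
	&= \theta-u+O\bigl((\tau_n+|u-\theta|)^{J+1}\bigr),
\end{align*}
because the indicators differ only if $|V-u|\le\tau_n+|u-\theta|$. For one $r\in\RR$, let $\tilde\theta$ be the point of $\Theta$ closest to $B_r^{-1}(\hat F_{nr}(x_0))$. By Lemma~\ref{lem:D}, $\tilde\theta-\theta=O_p(\tau_n^2+n^{-1/2})$. Hence, uniformly in the parameters,
\[
	\tilde\theta+\sum_{r\in\RR}c_r(\tilde\theta)\bigl(\hat F_{nr}(x_0)-B_r(\tilde\theta)\bigr) = \theta+O_p(n^{-1/2}+\tau_n^{J+1}) .
\]
This proves the upper bound.

The lower bound of order $n^{-1/2}$ follows from \eqref{eq:twopoint} with perfect ranking and $t$ in the interior of $\Theta$. That argument does not require all $\pi_r$ to be positive.

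For the other term, note that the polynomials $1$ and $\beta_r$, $r\in\RR$, are linearly independent because $J<k$. Choose $t=x_0$ in the interior of $\Theta$ such that their Wronskian does not vanish at $t$. Then $\max_{j\le J}|f^{(j)}(t)|$ is bounded away from zero over all $f=1-\sum_{r\in\RR}y_r\beta_r$ with real coefficients $y_r$. Let $I:=[t-\tau_n/2,t+\tau_n/2]$. By rescaling and equivalence of norms on polynomials of degree less than $k$, we get $\int_I|f|\ge c_0\tau_n^{J+1}$ for a constant $c_0>0$. The Hahn--Banach theorem yields a measurable $\eta : I\to[-1,1]$ with
\[
	\int_I\eta\beta_r=0 \quad\text{for } r\in\RR,
	\qquad \int_I\eta\ge c_0\tau_n^{J+1} .
\]
Let $Y=V$ be uniform, and put $X=V$ if $V\notin I$. Given $V=v\in I$, let $X$ have the density $(1\pm\eta(v)\,\mathrm{sign}(t-x))/\tau_n$ on $I$. The distribution functions $F_\pm$ of $X$ are continuous, map $I$ onto itself, and are the identity on $[0,1]\setminus I$. So $|\Delta|\le\tau_n$. The data have the same distribution for both signs, whereas $F_\pm(t)=t\pm\frac12\int_I\eta$. Since $\alpha<1/2$, it follows that $L_n(\tau_n)\ge c_0\tau_n^{J+1}/2$ for large $n$.
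\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{An} Anderson, T.W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 170--176.
\bibitem{AK} Armstrong, T.B. and Koles\'ar, M. (2021). Sensitivity analysis using approximate moment condition models. \emph{Quant. Econ.} 12, 77--108.
\bibitem{Bo} Bogachev, V.I. (1998). \emph{Gaussian Measures}. Amer. Math. Soc.
\bibitem{CL} Cai, T.T. and Low, M.G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.
\bibitem{Ch} Chen, Z. (2001). Non-parametric inferences based on general unbalanced ranked-set samples. \emph{J. Nonparametr. Stat.} 13, 291--310.
\bibitem{Cs} Chesher, A. (1991). The effect of measurement error. \emph{Biometrika} 78, 451--462.
\bibitem{DC} Dell, T.R. and Clutter, J.L. (1972). Ranked set sampling theory with order statistics background. \emph{Biometrics} 28, 545--555.
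\bibitem{Do} Donoho, D.L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22, 238--270.
\bibitem{DZ} D\"umbgen, L. and Zamanzade, E. (2020). Inference on a distribution function from ranked set samples. \emph{Ann. Inst. Statist. Math.} 72, 157--185. arXiv:1304.6950.
\bibitem{EZ} Evdokimov, K.S. and Zeleneev, A. (2023). Simple estimation of semiparametric models with measurement errors. arXiv:2306.14311.
\bibitem{FO} Frey, J. and Ozturk, O. (2011). Constrained estimation using judgment post-stratification. \emph{Ann. Inst. Statist. Math.} 63, 769--789.
\bibitem{FOD} Frey, J., Ozturk, O. and Deshpande, J.V. (2007). Nonparametric tests for perfect judgment rankings. \emph{J. Amer. Statist. Assoc.} 102, 708--717.
\bibitem{GN} Gin\'e, E. and Nickl, R. (2010). Confidence bands in density estimation. \emph{Ann. Statist.} 38, 1122--1170.
\bibitem{Hu} Huang, J. (1997). Asymptotic properties of the NPMLE of a distribution function based on ranked set samples. \emph{Ann. Statist.} 25, 1036--1049.
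\bibitem{Hb} Huber, P.J. (1968). Robust confidence limits. \emph{Z. Wahrsch. verw. Gebiete} 10, 269--278.
\bibitem{KMT} Koml\'os, J., Major, P. and Tusn\'ady, G. (1975). An approximation of partial sums of independent RV's and the sample DF. I. \emph{Z. Wahrsch. verw. Gebiete} 32, 111--131.
\bibitem{KS} Kvam, P.H. and Samaniego, F.J. (1994). Nonparametric maximum likelihood estimation based on ranked set samples. \emph{J. Amer. Statist. Assoc.} 89, 526--537.
\bibitem{LNS} Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.
\bibitem{MSW} MacEachern, S.N., Stasny, E.A. and Wolfe, D.A. (2004). Judgement post-stratification with imprecise rankings. \emph{Biometrics} 60, 207--215.
\bibitem{Mc} McIntyre, G.A. (1952). A method for unbiased selective sampling, using ranked sets. \emph{Austral. J. Agric. Res.} 3, 385--390.
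\bibitem{Oz} Ozturk, O. (2008). Inference in the presence of ranking error in ranked set sampling. \emph{Canad. J. Statist.} 36, 577--594.
\bibitem{PB} Presnell, B. and Bohn, L.L. (1999). U-statistics and imperfect ranking in ranked set sampling. \emph{J. Nonparametr. Stat.} 10, 111--126.
\bibitem{Si} Sion, M. (1958). On general minimax theorems. \emph{Pacific J. Math.} 8, 171--176.
\bibitem{SS} Stokes, S.L. and Sager, T.W. (1988). Characterization of a ranked-set sample with application to estimating distribution functions. \emph{J. Amer. Statist. Assoc.} 83, 374--381.
\bibitem{Sz} Szeg\H{o}, G. (1975). \emph{Orthogonal Polynomials}, 4th ed. Amer. Math. Soc.
\bibitem{Ts} Tsirelson, B.S. (1975). The density of the distribution of the maximum of a Gaussian process. \emph{Theory Probab. Appl.} 20, 847--856.
\bibitem{VW} van der Vaart, A.W. and Wellner, J.A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
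\end{thebibliography}

\end{document}
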